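# Cube-Root Minimax Rates for Kernel Stein Discrepancy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein discrepancy (KSD) is a standard measure of how well a sample fits a target distribution. To our knowledge, all minimax lower bounds proved for its estimation have order $n^{-1/2}$. We determine how far they can be raised when the Stein test functions have uniformly bounded second moments, a setting in which no two-point argument can exceed $n^{-1/2}$. For the Langevin-Stein KSD on $\mathbb R^d$, we express the minimax exponent through the growth of the score and the concentration function of the kernel's spectral measure. For a Gaussian target and a Gaussian kernel, with a uniform bound on the moment that defines the domain of the KSD, the rate is $n^{-1/3}$ in every dimension. On general domains, we give a necessary and sufficient condition for each polynomial rate slower than $n^{-1/2}$.

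## 1 INTRODUCTION

Checking whether a sample follows a prescribed distribution is a basic task in statistics. Kernel Stein discrepancies (KSDs; Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017) measure the misfit by the norm of the mean of a Hilbert space-valued feature map, chosen to have mean zero under the target. On $\mathbb R^d$ this map is built from the target's score. It therefore needs no normalizing constant, but it is usually unbounded.

Kalinke et al. (2025) obtained the rate $n^{-1/2}$ for the V-statistic and Nyström estimators of the KSD under a sub-Gaussian condition. Cribeiro-Ramallo et al. (2025) used Le Cam's two-point method to prove a lower bound of the same order over all distributions with an integrable feature map, and concluded that these estimators are rate-optimal. Cribeiro-Ramallo et al. (2026) extended the argument to other kernel discrepancies. The sharpest result we know of is by Gogolashvili (2026). He bounds the Hilbert-Schmidt norm of the feature map's second-moment operator and identifies, up to constants, the factor in front of $n^{-1/2}$.

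All of these upper bounds assume much more than integrability of the feature map, so the lower bound may be improvable. One obstruction is familiar: even a scalar mean cannot be estimated uniformly at rate $n^{-1/2}$ without a variance (Bahadur and Savage, 1956; Devroye et al., 2016; Cherapanamjeri et al., 2022). We remove it by bounding the second moment of every Stein test function in the unit ball. The rate still turns out to be nonparametric, as it is for quadratic functionals of rough densities (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our **contributions** are as follows.

(i) For translation-invariant kernels on $\mathbb R^d$ and scores of polynomial growth, we find the minimax exponent and characterize the kernels that admit the rate $n^{-1/2}$. The standard examples have rate $n^{-1/3}$.

(ii) For a Gaussian target and kernel with $d\ge2$, we show that three moments of the test functions are exactly what restores $n^{-1/2}$. The U-statistic is rate-optimal throughout this range, while the V-statistic is not uniformly consistent.

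(iii) For an arbitrary Stein kernel on an arbitrary domain, we prove that the rate $n^{-\alpha/(\alpha+2)}$, $0<\alpha<2$, is attainable if and only if the norm of the feature map has tails $\mathcal O(T^{-\alpha})$ uniformly over the class.

Section 2 fixes notation. Sections 3–5 describe the KSD, its estimators and the minimax problem. Section 6 states the results and Section 7 sketches the arguments. The appendices contain complete proofs.

## 2 NOTATIONS

Let $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$. The Euclidean norm is $\|\cdot\|_2$. A Hilbert space $\mathcal H$ has norm $\|\cdot\|$ and unit ball $B(\mathcal H)$. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_k$. We write $\delta_x$ for a Dirac measure, $P^n$ for a product measure, and $W_R$ for the uniform distribution on the shell $\{x\in\mathbb R^d:R<\|x\|_2\le2R\}$. The symbols $\xi_1,\xi_2,\dots$ denote independent uniform signs.

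The constants $c,C>0$ may change between occurrences. They, and the constants in $\mathcal O$ and $\Theta$, may depend on the target, the kernel and the parameters of the class. They never depend on $n$, on the levels $T$ and $R$, or on the sampling distribution. A *universal* constant depends on nothing.

## 3 KERNEL STEIN DISCREPANCY

A KSD is specified by a target $P_0$ on $\mathcal X$ and a feature map $\Psi:\mathcal X\to\mathcal H$. The Stein kernel, the feature norm and the Stein test functions are
$$K_0(x,y)=\langle\Psi(x),\Psi(y)\rangle,\qquad w(x)=\sqrt{K_0(x,x)},\qquad g_f(x)=\langle f,\Psi(x)\rangle\quad(f\in\mathcal H).$$
For $P$ in $\mathcal S_{P_0}=\{P:\mathbb E_Pw<\infty\}$, let $\mu_P=\mathbb E_P\Psi$ and
$$D(P)=\operatorname{KSD}(P_0,P)=\|\mu_P\|=\sup_{f\in B(\mathcal H)}\mathbb E_Pg_f .$$

### 3.1 Langevin-Stein KSD on $\mathbb R^d$

Let $P_0$ have density $p_0$ and score $s=\nabla\ln p_0$. Take $\mathcal H=\mathcal H_k^d$ and $\Psi(x)=s(x)k(\cdot,x)+\nabla_xk(\cdot,x)$.

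**Assumption 1 (Langevin-Stein KSD).** (i) The density $p_0$ is positive and continuously differentiable, $P_0\in\mathcal S_{P_0}$, and $\mu_{P_0}=0$. (ii) The kernel $k$ is twice continuously differentiable and translation-invariant, with $k(x,x)=1$. (iii) For some $a>0$, $\|s(x)\|_2=\Theta(\|x\|_2^a)$ as $\|x\|_2\to\infty$.

By Bochner's theorem, $k(x,y)=\int e^{i\langle\omega,x-y\rangle}\,\mathrm d\Lambda(\omega)$ for a symmetric probability measure $\Lambda$. Put $\eta^2=\int\|\omega\|_2^2\,\mathrm d\Lambda(\omega)<\infty$. The reproducing property gives
$$w^2=\|s\|_2^2+\eta^2,\qquad g_f(x)=\langle s(x),f(x)\rangle+\operatorname{div}f(x),\qquad|\operatorname{div}f(x)|\le\eta\|f\|.\tag{1}$$
The kernel enters our rates through Lévy's concentration function of $\Lambda$,
$$\mathcal L(r)=\sup_{\omega_0\in\mathbb R^d}\Lambda\{\omega:\|\omega-\omega_0\|_2\le r\}.$$

### 3.2 General KSD

**Assumption 2 (general KSD).** The domain $\mathcal X$ is a measurable space, $\mathcal H$ is separable, $\Psi$ is measurable, $P_0\in\mathcal S_{P_0}$, and $\mu_{P_0}=0$.

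Assumption 1 is a special case. Neither assumption requires the KSD to separate distributions.

## 4 KSD ESTIMATORS

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with $n\ge2$.

**V-statistic estimator.** The plug-in estimator is $\widehat{\operatorname{KSD}}_V=\big\|\frac1n\sum_{i}\Psi(X_i)\big\|$.

**Truncated U-statistic estimator.** For $T\in(0,\infty]$, let $\widehat{\operatorname{KSD}}_T=\sqrt{(U_T)_+}$, where
$$U_T=\frac1{n(n-1)}\sum_{i\ne j}K_0(X_i,X_j)\,\mathbf 1\{w(X_i)\le T,\ w(X_j)\le T\}.$$
It takes $\mathcal O(n^2)$ evaluations of $K_0$. The case $T=\infty$ is the square root of the U-statistic of Liu et al. (2016), as studied by Gogolashvili (2026).

## 5 MINIMAX ESTIMATION

We fix the target and let the estimator $\hat F_n$ depend on it. The minimax risk over $\mathcal P\subseteq\mathcal S_{P_0}$ is
$$R_n^*(\mathcal P)=\inf_{\hat F_n}\sup_{P\in\mathcal P}\mathbb E_{P^n}\big|\hat F_n-D(P)\big|.$$

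Some restriction on $\mathcal P$ is needed. The law $P=(P_0+\delta_x)/2$ satisfies $P^n\ge2^{-n}P_0^n$ and $D(P)=w(x)/2$, so the risks at $P_0$ and $P$ sum to at least $2^{-n-1}w(x)$. Hence $R_n^*(\mathcal S_{P_0})=\infty$ whenever $K_0$ is unbounded. This is the obstruction of Bahadur and Savage (1956).

For a finite measure $\nu$ and $p\ge1$, define
$$v_p(\nu)=\sup_{f\in B(\mathcal H)}\int|g_f|^p\,\mathrm d\nu .$$
This quantity is monotone, subadditive and positively homogeneous in $\nu$. If $w$ is $\nu$-integrable, then
$$\Big\|\int\Psi\,\mathrm d\nu\Big\|\le v_1(\nu)\le\sqrt{\nu(\mathcal X)\,v_2(\nu)}.\tag{2}$$
For $\sigma>0$ and a measurable $\phi:\mathcal X\to[0,\infty)$, we study the class
$$\mathcal P(\sigma,\phi)=\{P\in\mathcal S_{P_0}:\ v_2(P)\le\sigma^2,\ \mathbb E_P\phi\le1\}.$$
The first constraint bounds the operator norm of $\mathbb E_P[\Psi\otimes\Psi]$. The second is an optional moment condition. For $0<q<2$ and $M>0$, we write $\mathcal P_q$ for the class with $\phi=(w/M)^q$, and $\mathcal P_0$ for the class with $\phi=0$. Thus $\mathcal P_1$ imposes $\mathbb E_P\sqrt{K_0(X,X)}\le M$, the uniform version of the condition defining $\mathcal S_{P_0}$.

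**Assumption 3 (the target is interior).** We have $v_2(P_0)\le\sigma^2/2$ and $\mathbb E_{P_0}\phi\le1/2$.

The class then contains every $P\le2P_0$, including the local perturbations of Cribeiro-Ramallo et al. (2025). **No two-point argument improves on their rate in this class.** Indeed, if $P,P'\in\mathcal P(\sigma,\phi)$ have densities $u,u'$ with respect to a common measure, then
$$|D(P)-D(P')|\le\sup_{f\in B(\mathcal H)}\big\|g_f(\sqrt u+\sqrt{u'})\big\|_{L^2}\big\|\sqrt u-\sqrt{u'}\big\|_{L^2}\le2\sigma\sqrt{\operatorname{KL}(P\|P')}.$$
The right-hand side is $\mathcal O(n^{-1/2})$ whenever $\operatorname{KL}(P^n\|P'^n)$ stays bounded.

## 6 RESULTS

### 6.1 Langevin-Stein KSD

**Theorem 1 (minimax rate of Langevin-Stein KSD).** *Let $q\in[0,2)$, and let Assumptions 1 and 3 hold for $\mathcal P_q$.*

*(i) If $\mathcal L(r)=\Theta(r^b)$ as $r\downarrow0$ for some $b>0$, then*
$$R_n^*(\mathcal P_q)=\Theta\big(n^{-\alpha/(\alpha+2)}\big),\qquad\alpha=\max\{q,\ 2-b/a\}.$$
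*For $\alpha>0$, the rate is attained by $\widehat{\operatorname{KSD}}_T$ with $T=n^{2/(\alpha+2)}$.*

*(ii) For arbitrary $\Lambda$, we have $R_n^*(\mathcal P_q)=\mathcal O(n^{-1/2})$ if and only if $\Lambda$ has an atom.*

**Remark 1.** (i) A kernel that vanishes at infinity has an atomless spectral measure, so it never admits the rate $n^{-1/2}$ here. An atom helps by shrinking the class: it makes $v_2(P)$ control $\mathbb E_PK_0(X,X)$.

(ii) The lower bounds persist if $P$ must have a positive $\mathcal C^1$ density that is proportional to $p_0$ outside a compact set (see Appendix A.7). The adversarial laws vary with $n$, so there is no conflict with $n^{-1/2}$ bounds for a fixed $P$.

**Corollary 1 (Gaussian target).** *In the setting of Theorem 1, let $P_0=\mathcal N(0,I_d)$. The minimax risk has the following orders.*

| Base kernel | Dimension | $R_n^*(\mathcal P_0)$ | $R_n^*(\mathcal P_1)$ |
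|---|---|---|---|
| Gaussian or Matérn | $d=1$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Gaussian or Matérn | $d\ge2$ | $1$ | $n^{-1/3}$ |
| $(1+\lVert x-y\rVert_2^2)^{-\beta}$, $0<\beta<1$ | $d\ge2$ | $n^{-\frac{1-\beta}{2-\beta}}$ | $n^{-\max\{\frac13,\frac{1-\beta}{2-\beta}\}}$ |

*Moreover, there is a universal $c>0$ such that, for $k(x,y)=e^{-\gamma\|x-y\|_2^2}$, $d\ge2$ and $n\ge n_0(d,\gamma,\sigma,M)$,*
$$c\Big(\frac{\sigma^2M}n\Big)^{1/3}\le R_n^*(\mathcal P_1)\le3\Big(\frac{\sigma^2M}n\Big)^{1/3}.\tag{3}$$

The usual inverse multiquadric (IMQ) kernel has $\beta=1/2$, which gives $n^{-1/3}$ in both columns. In (3), the dimension affects the bounds only through $\sigma$ and $M$.

The next result shows how many moments of the test functions bring back the parametric rate. Let
$$\mathcal P_{1,p}=\{P:\ \mathbb E_Pw\le M,\ v_p(P)\le\sigma^p\},$$
so that $\mathcal P_{1,2}=\mathcal P_1$.

**Theorem 2 (higher moments and the standard estimators).** *Let $P_0=\mathcal N(0,I_d)$, $d\ge2$, $k(x,y)=e^{-\gamma\|x-y\|_2^2}$ and $p\in[2,3]$. Suppose that $\mathbb E_{P_0}w\le M/2$ and $v_p(P_0)\le\sigma^p/2$. Then*
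$$R_n^*(\mathcal P_{1,p})=\Theta\big(n^{-(p-1)/(p+1)}\big).$$
*The untruncated estimator $\widehat{\operatorname{KSD}}_\infty$ attains this rate, whereas*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_{1,p}}\mathbb E_{P^n}\big|\widehat{\operatorname{KSD}}_V-D(P)\big|>0 .$$

In particular, the V-statistic is not uniformly consistent even at $p=3$, where the minimax rate is $n^{-1/2}$.

### 6.2 General KSD

For $\mathcal P=\mathcal P(\sigma,\phi)$, define the worst-case tail and the critical radius by
$$\tau(T)=\sup_{P\in\mathcal P}P(w>T),\qquad r_n=\inf\{r>0:\ \sigma^2\tau(nr)\le r^2\}.$$
Since $\tau$ is nonincreasing, the inequality defining $r_n$ holds for $r>r_n$ and fails for $r<r_n$. Also, $r_n\le\sigma$.

**Theorem 3 (minimax rate of general KSD).** *Let Assumptions 2 and 3 hold, and let $\mathcal P=\mathcal P(\sigma,\phi)$.*

*(i) There is a universal $c>0$ such that $R_n^*(\mathcal P)\ge c\,r_n$ whenever $r_n>2\sigma/\sqrt n$.*

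*(ii) For all $P\in\mathcal P$ and $T\in(0,\infty]$,*
$$\mathbb E_{P^n}\big|\widehat{\operatorname{KSD}}_T-D(P)\big|\le\sigma\sqrt{P(w>T)}+\sqrt{\frac{2\sigma}n}\,\Big(\mathbb E_P\big[w^2\mathbf 1\{w\le T\}\big]\Big)^{1/4}+\frac{2\sigma}{\sqrt n}.\tag{4}$$

*(iii) We have $R_n^*(\mathcal P)\to0$ if and only if $\tau(T)\to0$. For every $\alpha\in(0,2)$,*
$$R_n^*(\mathcal P)=\mathcal O\big(n^{-\alpha/(\alpha+2)}\big)\iff\tau(T)=\mathcal O(T^{-\alpha}).$$
*The implication from left to right also holds for $\alpha=2$.*

*(iv) If $\tau(T)=\Theta(T^{-\alpha})$ with $\alpha\in[0,2)$, then $R_n^*(\mathcal P)=\Theta(n^{-\alpha/(\alpha+2)})$.*

**Remark 2.** (i) Whatever the Stein kernel, the rate $n^{-1/2}$ forces a uniform weak-$L^2$ bound on $\sqrt{K_0(X,X)}$. A uniform weak-$L^1$ bound is equivalent to $R_n^*(\mathcal P)=\mathcal O(n^{-1/3})$.

(ii) Taking $\Psi(x)=k(\cdot,x)-\mathbb E_{P_0}k(\cdot,X)$ gives the same statements for the maximum mean discrepancy to a known $P_0$ with an unbounded kernel.

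## 7 PROOF SKETCHES

The following picture explains the exponent $1/3$ for a Gaussian target and kernel on $\mathbb R$. Put mass $n^{-4/3}$ on each of the roughly $n^{2/3}$ integers between $n^{2/3}$ and $2n^{2/3}$. This adds $\mathcal O(1)$ to $\mathbb E_Pw$. Distant points have nearly orthogonal features, so it also adds only $\mathcal O(1)$ to $v_2(P)$. Now empty a random half of the sites and double the others. The squared KSD, which is of order $n^{-2/3}$, changes by the same order. But only about $n^{1/3}$ observations reach these sites, too few to reveal the change reliably through repeated values.

### 7.1 Proof Sketch for Theorem 1

By Theorem 3, it suffices to find the order of $\tau$. The next lemma shows that a shell of radius $R$ can carry mass of order $R^{-2a}/\mathcal L(1/R)$, capped at one, and no more. Its second part is a standard Fourier estimate (compare Strichartz, 1990). Gorham and Mackey (2017) also spread mass over distant points, for the different purpose of showing that some KSDs fail to detect non-convergence.

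**Lemma 1 (test functions at scale $R$).** *Let Assumption 1 hold and let $R>0$.*

*(i) If $v_2(P)\le\sigma^2$, then $\mathbb E_P\big[\|s(X)\|_2^2\,\mathbf 1\{\|X\|_2\le R\}\big]\le4d(\sigma+\eta)^2/\mathcal L(1/R)$.*

*(ii) Every $h\in\mathcal H_k$ satisfies $\int h^2\,\mathrm dW_R\le C\mathcal L(1/R)\|h\|^2$.*

### 7.2 Proof Sketch for Theorems 2 and 3

**Controlling the distance and the divergence.** We compare one law with a mixture of its random-sign perturbations. This device is classical (Ingster and Suslina, 2003; Paninski, 2008). Mixtures were used for kernel discrepancies by Tolstikhin et al. (2016) and Gogolashvili (2026). Our mixture is centered at a law with extra mass where $w$ is large, rather than at the target.

**Lemma 2 (random signs).** *Let Assumption 2 hold. Let $Q_1,\dots,Q_N\in\mathcal S_{P_0}$, and let $m_1,\dots,m_N>0$ satisfy $\sum_jm_j\le1/2$ and $n^2\sum_jm_j^2\le1$. Suppose that $\mathcal P$ contains*
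$$\bar P=P_0+\sum_jm_j(Q_j-P_0)\quad\text{and}\quad P_\xi=P_0+\sum_j(1+\xi_j)m_j(Q_j-P_0)\ \text{ for all }\xi\in\{\pm1\}^N.$$
*Put $S=\sum_jm_j^2\|\mu_{Q_j}\|^2$, and let $A>0$ satisfy $A\ge v_1(\sum_jm_jQ_j)$. Then*
$$R_n^*(\mathcal P)\ge\frac{S^2}{250A^3}.$$

For Theorem 2, we apply this lemma to lattice points.

**Constructing the sites.** A general domain has no lattice. Instead, we start from a law that nearly attains $\tau(T)$ and replace its tail by atoms of mass about $w^{-2}$. We do this by random selection followed by Grothendieck factorization, the method of Bourgain and Tzafriri (1987) and of Kashin and Tzafriri (see Tropp, 2009). Steinhardt et al. (2018) use a similar minimax step.

**Lemma 3 (sparsification).** *Let Assumption 2 hold. Let $\nu$ be a measure of total mass $m<\infty$, concentrated on $\{T<w\le T'\}$ for some $0<T<T'<\infty$. Suppose that $v_2(\nu)\le1$, $\int\phi\,\mathrm d\nu\le1$ and $mT^2\ge16$. Then there is a finite sum $\tilde\nu=\sum_jm_j\delta_{x_j}$, with repeated points allowed, such that*
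$$w(x_j)>T,\qquad\tfrac12\le m_jw(x_j)^2\le1,\qquad\tfrac m6\le\sum_jm_j\le\tfrac{3m}2,\qquad\int\phi\,\mathrm d\tilde\nu\le4,\qquad v_2(\tilde\nu)\le4000 .$$

For $\sigma=1$, $T=nr$ and $m=r^2$, these atoms give $S=\Theta(r^2)$ and $A=\mathcal O(r)$ in Lemma 2. The upper bounds follow by balancing the truncation bias against the variance of a U-statistic.

## A PROOFS

We prove Lemmas 1–3 and then the results of Section 6 in order. The proof of Theorem 3 does not use Theorem 1, Theorem 2 or Corollary 1.

### A.1 Proof of Lemma 1

We use the functions $h_u(x)=\int u(\omega)e^{i\langle\omega,x\rangle}\,\mathrm d\Lambda(\omega)$ from Theorem C.1.

**Part (i).** Let $h\in\mathcal H_k$, and let $f$ have $j$-th coordinate $h$ and all others zero. By (1), $s_jh=g_f-\operatorname{div}f$, so $\|s_jh\|_{L^2(P)}\le(\sigma+\eta)\|h\|$. Squaring and summing over $j$ and over the real and imaginary parts of $h_u$ gives
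$$\mathbb E_P\big[\|s\|_2^2|h_u|^2\big]\le d(\sigma+\eta)^2\|u\|_{L^2(\Lambda)}^2.\tag{5}$$
Let $E$ be a closed ball with center $\omega_0$, radius $1/R$ and $\Lambda(E)>0$. Take $u=\mathbf 1_E/\sqrt{\Lambda(E)}$. For $\|x\|_2\le R$,
$$|h_u(x)|\ge\frac1{\sqrt{\Lambda(E)}}\int_E\cos\langle\omega-\omega_0,x\rangle\,\mathrm d\Lambda(\omega)\ge\frac12\sqrt{\Lambda(E)},$$
because $\cos1\ge1/2$. Substitute this into (5) and optimize over $E$.

**Part (ii).** Comparing densities gives $W_R\le C\,\mathcal N(0,R^2I_d)$. Writing $h=h_u$,
$$\int h^2\,\mathrm dW_R\overset{(a)}\le C\iint u(\omega)\overline{u(\omega')}e^{-R^2\|\omega-\omega'\|_2^2/2}\,\mathrm d\Lambda(\omega)\mathrm d\Lambda(\omega')\overset{(b)}\le C\|h\|^2\sup_\omega\int e^{-R^2\|\omega-\omega'\|_2^2/2}\,\mathrm d\Lambda(\omega').$$
Step (a) uses Fubini's theorem and the Gaussian characteristic function. Step (b) uses $2|u(\omega)u(\omega')|\le|u(\omega)|^2+|u(\omega')|^2$.

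Tile $\mathbb R^d$ by cubes of diameter $1/R$. Each has $\Lambda$-mass at most $\mathcal L(1/R)$. The suprema of the last integrand over these cubes have a sum bounded in terms of $d$ alone. This proves the claim. ∎

### A.2 Proof of Lemma 2

**Controlling the distance.** Since $\mu_{P_0}=0$, we have $\mu_{P_\xi}=\sum_j(1+\xi_j)m_j\mu_{Q_j}$. By (2), $D(\bar P)\le A$ and $D(P_\xi)\le2A$. Expanding the square gives $\mathbb E_\xi D(P_\xi)^2-D(\bar P)^2=S$. Therefore
$$\mathbb E_\xi|D(P_\xi)-D(\bar P)|\ge\frac S{3A}.\tag{6}$$

**Controlling the divergence.** Put $Q_0=P_0$. To sample from $P_\xi$, draw a label $J\in\{0,\dots,N\}$ from the law $\lambda_\xi$ with $\lambda_\xi(j)=(1+\xi_j)m_j$ for $j\ge1$, and then draw from $Q_J$. Define $\bar\lambda$ in the same way for $\bar P$, and note that $\bar\lambda(0)\ge1/2$.

For $n$ labelled observations, the likelihood ratio of the mixture over $\xi$ to the law under $\bar\lambda$ is $Z=\mathbb E_\xi\prod_{i=1}^n\lambda_\xi(J_i)/\bar\lambda(J_i)$. Let $\xi'$ be an independent copy of $\xi$. Direct computation gives
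$$\sum_{j=0}^N\frac{\lambda_\xi(j)\lambda_{\xi'}(j)}{\bar\lambda(j)}=1+\sum_{j=1}^N\xi_jm_jz_j,\qquad z_j=\xi_j'+\frac{\sum_l\xi_l'm_l}{\bar\lambda(0)}\in[-2,2].$$
With $\bar{\mathbb E}$ denoting expectation under the labelled version of $\bar P^n$,
$$\bar{\mathbb E}Z^2=\mathbb E_{\xi,\xi'}\Big(1+\sum_j\xi_jm_jz_j\Big)^n\overset{(a)}\le\mathbb E_{\xi'}\prod_j\cosh(nm_jz_j)\overset{(b)}\le e^{2n^2\sum_jm_j^2}\le e^2 .$$
In (a), the base is nonnegative and $1+t\le e^t$. In (b), we use $\cosh t\le e^{t^2/2}$.

**Conclusion.** Clipping an estimator to $[0,2A]$ does not increase its risk at $\bar P$ or at any $P_\xi$. Let $\varrho\le2A$ be the largest of these risks for a clipped estimator $\hat F_n$. Put $Y=|\hat F_n-D(\bar P)|\le2A$. Then
$$\frac S{3A}\overset{(c)}\le\varrho+\bar{\mathbb E}[ZY]\overset{(d)}\le\varrho+e\sqrt{2A\varrho}\le(1+e)\sqrt{2A\varrho}.$$
Step (c) follows from (6) and the triangle inequality. Step (d) follows from the Cauchy-Schwarz inequality and $\bar{\mathbb E}Y^2\le2A\varrho$. Since $18(1+e)^2<250$, the lemma follows. ∎

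### A.3 Proof of Lemma 3

**Random selection.** Let $t=\int w^2\,\mathrm d\nu\in[16,\infty)$ and $N=\lceil t\rceil$. Draw $x_1,\dots,x_N$ independently from the probability measure $w^2\nu/t$. Put
$$m_j=\frac t{Nw(x_j)^2},\qquad\Psi_j=\Psi(x_j),\qquad m'=\sum_jm_j .$$
Then $1/2\le m_jw(x_j)^2\le1$, and $\mathbb E\sum_jm_j\psi(x_j)=\int\psi\,\mathrm d\nu$ for every measurable $\psi\ge0$. In particular, $\mathbb Em'=m$. Since $m_j\le T^{-2}$,
$$\operatorname{Var}m'\le\mathbb E\sum_jm_j^2\le m/T^2\le m^2/16 .$$
Furthermore,
$$\mathbb E\sup_{f\in B(\mathcal H)}\sum_jm_j|\langle f,\Psi_j\rangle|\overset{(a)}\le v_1(\nu)+2\,\mathbb E\Big\|\sum_j\xi_jm_j\Psi_j\Big\|\overset{(b)}\le\sqrt m+2\Big(\mathbb E\sum_jm_j^2w(x_j)^2\Big)^{1/2}\le3\sqrt m .$$
Here (a) is Theorem C.3, and (b) uses (2) and Jensen's inequality. By the inequalities of Chebyshev and Markov, each of the three conditions
$$|m'-m|\le\frac m2,\qquad\sum_jm_j\phi(x_j)\le4,\qquad\sup_{f\in B(\mathcal H)}\sum_jm_j|\langle f,\Psi_j\rangle|\le12\sqrt m\tag{7}$$
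fails with probability at most $1/4$. Fix a realization that satisfies all three and has $w(x_j)>T$ for every $j$.

**Removing atoms.** Let $\mathcal D$ be the set of positive semidefinite operators of trace one on the span of $\Psi_1,\dots,\Psi_N$. Let
$$\mathcal Z=\Big\{z\in[0,1]^N:\ \sum_jz_jm_j\ge m'/2\Big\}.$$
For $\Sigma\in\mathcal D$, put $y_j=\langle\Psi_j,\Sigma\Psi_j\rangle^{1/2}$ and let $G\sim\mathcal N(0,\Sigma)$. As $\mathbb E\|G\|\le1$, (7) gives
$$\sum_jm_jy_j=\sqrt{\pi/2}\;\mathbb E\sum_jm_j|\langle G,\Psi_j\rangle|\le L:=12\sqrt{\pi m/2}.$$
By Markov's inequality, the vector with entries $z_j=\mathbf 1\{y_j\le2L/m'\}$ belongs to $\mathcal Z$. It satisfies
$$\sum_jz_jm_j\langle\Psi_j,\Sigma\Psi_j\rangle\le2L^2/m'\le288\pi<1000 .$$
The left-hand side is bilinear in $(z,\Sigma)$, and $\mathcal Z$ and $\mathcal D$ are finite-dimensional compact convex sets. By von Neumann's minimax theorem, a single $z\in\mathcal Z$ satisfies the bound $1000$ for all $\Sigma\in\mathcal D$. Taking $\Sigma$ of rank one gives $v_2(\sum_jz_jm_j\delta_{x_j})\le1000$.

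Let $I=\{j:z_j\ge1/4\}$ and $\tilde\nu=\sum_{j\in I}m_j\delta_{x_j}$. Then $v_2(\tilde\nu)\le4000$. Also,
$$\frac{m'}2\le\tilde\nu(\mathcal X)+\frac14\big(m'-\tilde\nu(\mathcal X)\big),$$
so $\tilde\nu(\mathcal X)\ge m'/3\ge m/6$. The remaining claims follow from (7). ∎

### A.4 Proof of Theorem 1

By Assumption 1 and (1), there are $c_1,c_2,R_0>0$ such that
$$c_1\|x\|_2^a\le\|s(x)\|_2\le w(x)\le c_2\|x\|_2^a\qquad(\|x\|_2\ge R_0).$$
Throughout, $T$ is sufficiently large.

**Lower bound on $\tau$.** Let $R=(T/c_1)^{1/a}$. Under $W_R$ we have $T<w\le CT$ almost surely. By (1) and Lemma 1(ii), applied to each coordinate of $f$,
$$v_2(W_R)\le C\big(1+T^2\mathcal L(1/R)\big),\qquad\mathbb E_{W_R}\phi\le CT^q.\tag{8}$$
By Assumption 3, the law $(1-m)P_0+mW_R$ belongs to $\mathcal P_q$ for $m=c/\max\{T^q,T^2\mathcal L(1/R)\}$ with $c$ small enough. Hence
$$\tau(T)\ge\frac c{\max\{T^q,\ T^2\mathcal L((c_1/T)^{1/a})\}}.\tag{9}$$

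**Part (i).** Inequality (9) gives $\tau(T)\ge cT^{-\alpha}$. In the other direction, $\tau(T)\le CT^{-q}$ by Markov's inequality, and trivially if $q=0$. This suffices when $b\ge2a$.

Suppose that $b<2a$, and now let $R=(T/c_2)^{1/a}$. Since $w$ is bounded on compact sets, $w(x)>T$ implies $\|x\|_2>R$. For $P\in\mathcal P_q$, Lemma 1(i) yields
$$P(w>T)\le\sum_{j\ge0}P\big(2^jR<\|X\|_2\le2^{j+1}R\big)\le C\sum_{j\ge0}(2^jR)^{b-2a}\le CT^{-(2-b/a)}.$$
Thus $\tau(T)=\Theta(T^{-\alpha})$ with $\alpha\in[0,2)$, and Theorem 3(iv) applies. Appendix A.7 shows that the stated truncation level attains the rate.

**Part (ii).** If $\Lambda$ has an atom, then $\mathcal L$ is bounded away from zero. Letting $R\to\infty$ in Lemma 1(i) gives $\sup_{P\in\mathcal P_q}\mathbb E_Pw^2<\infty$. Then (4) with $T=\infty$ gives the rate $n^{-1/2}$.

If $\Lambda$ has no atom, then $\mathcal L(r)\to0$ as $r\downarrow0$. Otherwise there would be shrinking balls with mass bounded away from zero. Their centers would be bounded, and any limit point would be an atom. Since $q<2$, (9) now gives $T^2\tau(T)\to\infty$. Theorem 3(iii) with $\alpha=2$ excludes the rate $n^{-1/2}$. ∎

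### A.5 Proof of Corollary 1

Here $s(x)=-x$, so $a=1$. Gaussian and Matérn kernels have bounded, continuous, positive spectral densities, so $b=d$.

For the IMQ kernel, $(1+\|x\|_2^2)^{-\beta}=\mathbb Ee^{-\Gamma\|x\|_2^2}$ with $\Gamma\sim\operatorname{Gamma}(\beta,1)$. Thus $\Lambda$ is the law of $\sqrt{2\Gamma}\,G$, where $G\sim\mathcal N(0,I_d)$ is independent of $\Gamma$. Among balls of a given radius, a centered Gaussian gives the most mass to the centered one (Anderson, 1955). Hence
$$\mathcal L(r)=\Pr\big(\Gamma\le r^2/(2\|G\|_2^2)\big).$$
We have $\Pr(\Gamma\le t)\le Ct^\beta$ for all $t>0$, and $\Pr(\Gamma\le t)\ge ct^\beta$ for $t\le1$. Also, $\mathbb E\|G\|_2^{-2\beta}<\infty$ because $2\beta<d$. So $b=2\beta$, and the table follows from Theorem 1(i).

To prove (3), put $\rho=(\sigma^2M/n)^{1/3}$. On $\mathcal P_1$ we have $P(w>T)\le M/T$ and $\mathbb E_P[w^2\mathbf 1\{w\le T\}]\le MT$. With $T=n\rho$, the bound (4) is at most $(1+\sqrt2)\rho+2\sigma/\sqrt n$, which is at most $3\rho$ for large $n$.

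For the Gaussian kernel, $w(x)^2=\|x\|_2^2+2\gamma d$. Since $b=d\ge2$, the argument for (8) gives, for large $T$,
$$T<w\le3T\ \text{ on }\{T<\|x\|_2\le2T\},\qquad v_2(W_T)\le C.\tag{10}$$
Hence $(1-m)P_0+mW_T\in\mathcal P_1$ for $m=M/(6T)$ and large $T$, so $\tau(T)\ge M/(6T)$. For $r=\rho/2$ and large $n$, this gives $\sigma^2\tau(nr)\ge4r^2/3$. Therefore $r_n\ge\rho/2>2\sigma/\sqrt n$, and Theorem 3(i) gives the lower bound. ∎

### A.6 Proof of Theorem 2

The Stein kernel is
$$K_0(x,y)=e^{-\gamma\|x-y\|_2^2}\big[\langle x,y\rangle+2\gamma d-(2\gamma+4\gamma^2)\|x-y\|_2^2\big].$$
Since $w(x)^2=\|x\|_2^2+2\gamma d$,
$$|K_0(x,y)|\le Cw(x)w(y)e^{-\gamma\|x-y\|_2^2/2}.\tag{11}$$
Let $n$ be large, and set
$$T=n^{2/(p+1)},\qquad\rho=T^{(1-p)/2}=n^{-(p-1)/(p+1)}\ge n^{-1/2}.$$

**Lower bound.** Because $p-1\le2\le d$, there are $N=\lfloor T^{p-1}\rfloor$ distinct points $x_j\in\mathbb Z^d$ with $T<\|x_j\|_2\le2T$. The norm of a Gram matrix is at most its largest absolute row sum. Hence (10) and (11) give
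$$\sum_jg_f(x_j)^2\le\max_i\sum_j|K_0(x_i,x_j)|\le CT^2\qquad(f\in B(\mathcal H)).$$
Let $m_j=\epsilon T^{-p}$ and $\nu=\sum_jm_j\delta_{x_j}$. Using $\|\cdot\|_{\ell^p}\le\|\cdot\|_{\ell^2}$ and $\|\cdot\|_{\ell^1}\le\sqrt N\|\cdot\|_{\ell^2}$, we obtain
$$v_p(\nu)\le C\epsilon,\qquad v_1(\nu)\le C\epsilon\rho,\qquad\int w\,\mathrm d\nu\le3\epsilon,\qquad\sum_jm_j\le\epsilon,\qquad n^2\sum_jm_j^2\le\epsilon^2 .$$
Apply Lemma 2 with $Q_j=\delta_{x_j}$. All its laws are dominated by $P_0+2\nu$, so they belong to $\mathcal P_{1,p}$ for a small fixed $\epsilon$. We have $S\ge\epsilon^2\rho^2/2$ and may take $A=C\epsilon\rho$. Hence $R_n^*(\mathcal P_{1,p})\ge c\rho$.

**The U-statistic.** Fix $P\in\mathcal P_{1,p}$. Apply (1) to the unit vector $f$ with $j$-th coordinate $k(\cdot,z)$ and all others zero. This gives $\|s_jk(\cdot,z)\|_{L^p(P)}\le\sigma+\eta$ for all $j$ and $z$. Hence $\int_Ew^p\,\mathrm dP\le C$ for every unit cube $E$. Summing over cubes,
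$$\sup_y\int w(x)^pe^{-\gamma\|x-y\|_2^2/2}\,\mathrm dP(x)\le C.\tag{12}$$

Write $K_0=H+H'$, where $H'(x,y)=K_0(x,y)\mathbf 1\{w(x)>T,\ w(y)>T\}$. On $\{w>T\}$ we have $w\le T^{1-p}w^p$. When $w(y)\le\min\{T,w(x)\}$, we have
$$w(x)^2w(y)^2\le w(x)^pw(y)^{4-p}\le T^{3-p}w(x)^pw(y).$$
Combining these facts with symmetry, (11), (12) and $\mathbb E_Pw\le M$ gives
$$\mathbb E_{P^2}|H'|\le CT^{1-p}=C\rho^2,\qquad\mathbb E_{P^2}H^2\le CT^{3-p}=Cn^2\rho^4 .$$

Let $\mu'=\mathbb E_P[\Psi\mathbf 1\{w>T\}]$, so that $\|\mu'\|^2=\mathbb E_{P^2}H'\le C\rho^2$. The function $H_1(x)=\mathbb E_PH(x,X)$ equals $g_{\mu_P}(x)-\mathbf 1\{w(x)>T\}g_{\mu'}(x)$. Jensen's inequality gives $v_2(P)\le\sigma^2$, so $\|H_1\|_{L^2(P)}\le\sigma(D(P)+C\rho)$.

Apply Theorem C.2 to the U-statistic of $H$, and bound the mean absolute deviation of the U-statistic of $H'$ by $2\mathbb E_{P^2}|H'|$. Since $n^{-1/2}\le\rho$,
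$$\mathbb E_{P^n}|U_\infty-D(P)^2|\le\frac{2\sigma}{\sqrt n}D(P)+C\rho^2 .$$
By Lemma B.1, the risk of $\widehat{\operatorname{KSD}}_\infty$ is at most $C\rho$.

**The V-statistic.** Let $R=\epsilon n$ and $P=(1-\frac1n)P_0+\frac1nW_R$. By (10), $\mathbb E_{W_R}w\le3R$ and $v_p(W_R)\le(3R)^{p-2}v_2(W_R)\le CR$. Hence $P\in\mathcal P_{1,p}$ for a small fixed $\epsilon$ and large $n$. By (2) and (10), $D(P)\le C/n$.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation is drawn from the component $W_R$. Condition on this event and on the index and value $x$ of that observation. The other features have mean zero. By Jensen's inequality, the conditional mean of $\widehat{\operatorname{KSD}}_V$ is at least $w(x)/n\ge\epsilon$. The risk is therefore at least $\epsilon/e-C/n$. ∎

### A.7 Proof of Theorem 3

**Part (i).** Replacing $(\Psi,\sigma)$ by $(\Psi/\sigma,1)$, with $\phi$ unchanged, preserves the class and divides both $R_n^*$ and $r_n$ by $\sigma$. We may thus assume $\sigma=1$.

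Take $2/\sqrt n\le r<r_n$, and put $T=nr$ and $m=r^2<1$. Then $mT^2\ge16$ and $\tau(T)>m$. Choose $P\in\mathcal P$ and $T'<\infty$ with $P(T<w\le T')\ge m$. Restrict $P$ to this event and scale it down to mass $m$. The resulting measure satisfies the hypotheses of Lemma 3, which provides $\tilde\nu=\sum_jm_j\delta_{x_j}$.

We apply Lemma 2 with $Q_j=\delta_{x_j}$ and weights $\epsilon m_j$, where $\epsilon=2^{-15}$. The weights sum to less than $1/2$. Since $m_j\le T^{-2}$,
$$n^2\sum_j(\epsilon m_j)^2\le\frac{3\epsilon^2n^2m}{2T^2}=\frac{3\epsilon^2}2\le1 .$$
Each law $P'$ in that lemma lies in $\mathcal S_{P_0}$ and is dominated by $P_0+2\epsilon\tilde\nu$. Hence
$$v_2(P')\le\tfrac12+8000\epsilon<\tfrac34,\qquad\mathbb E_{P'}\phi\le\tfrac12+8\epsilon<\tfrac34,\tag{13}$$
so $P'\in\mathcal P$. Finally, $S=\epsilon^2\sum_jm_j^2w(x_j)^2\ge\epsilon^2r^2/12$, and by (2) we may take $A=80\epsilon r$. Lemma 2 gives $R_n^*(\mathcal P)\ge cr$ with $c$ universal. Let $r\uparrow r_n$.

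In the setting of Theorem 1, $\Psi$ and $\phi$ are continuous. Replacing each $\delta_{x_j}$ by a smooth density supported close enough to $x_j$ then changes $S$, $v_1$ and the quantities in (13) arbitrarily little. This proves Remark 1(ii).

**Part (ii).** Let $Y=\Psi(X)\mathbf 1\{w(X)\le T\}$ with $X\sim P$, and let $\theta=\|\mathbb EY\|$. We may assume $\mathbb E\|Y\|^2<\infty$. By (2), $|D(P)-\theta|\le\sigma\sqrt{P(w>T)}$. For an independent copy $Y'$, the bound $v_2(P)\le\sigma^2$ gives
$$\mathbb E\langle Y,\mathbb EY\rangle^2\le\sigma^2\theta^2,\qquad\mathbb E\langle Y,Y'\rangle^2\le\sigma^2\,\mathbb E\|Y\|^2 .$$
Since $\mathbb EU_T=\theta^2$, Theorem C.2 yields
$$\mathbb E|U_T-\theta^2|\le\frac{2\sigma}{\sqrt n}\,\theta+\frac{2\sigma}n\big(\mathbb E\|Y\|^2\big)^{1/2}.$$
Lemma B.1 now gives (4).

**Parts (iii) and (iv).** Write $\zeta=\alpha/(\alpha+2)$, so that $\alpha(1-\zeta)=2\zeta$. We prove four implications.

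1. Let $\alpha\in(0,2]$ and $R_n^*(\mathcal P)=\mathcal O(n^{-\zeta})$. By (i), $r_n\le\max\{R_n^*(\mathcal P)/c,\ 2\sigma/\sqrt n\}<C_1n^{-\zeta}$ for some $C_1$ and all large $n$. Hence $\sigma^2\tau(C_1n^{1-\zeta})\le C_1^2n^{-2\zeta}$. As $\tau$ is nonincreasing, $\tau(T)=\mathcal O(T^{-\alpha})$.

2. Let $\alpha\in[0,2)$ and $\tau(T)=\mathcal O(T^{-\alpha})$. Then $\mathbb E_P[w^2\mathbf 1\{w\le T\}]\le\int_0^T2t\,\tau(t)\,\mathrm dt\le CT^{2-\alpha}$ on $\mathcal P$. With $T=n^{2/(\alpha+2)}$, the bound (4) is $\mathcal O(n^{-\zeta})$.

3. Let $\alpha\in[0,2)$ and $\tau(T)\ge cT^{-\alpha}$ for large $T$. For $r=\epsilon n^{-\zeta}$ with a small fixed $\epsilon$ and large $n$, we have $\sigma^2\tau(nr)\ge c\sigma^2\epsilon^{-\alpha}n^{-2\zeta}>r^2$. Thus $r_n\ge\epsilon n^{-\zeta}>2\sigma/\sqrt n$, and (i) gives $R_n^*(\mathcal P)\ge cn^{-\zeta}$.

4. If $\tau(T)\to0$, let first $n\to\infty$ and then $T\to\infty$ in (4), uniformly over $\mathcal P$. This gives $R_n^*(\mathcal P)\to0$.

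Implications 1 and 2 give the statements about rates in (iii). Implication 4, together with implication 3 for $\alpha=0$, gives the criterion for consistency. Implications 2 and 3 give (iv). ∎

## B AUXILIARY RESULTS

The following elementary step also appears, in a similar form, in Gogolashvili (2026).

**Lemma B.1 (taking square roots).** *Let $U$ be a random variable and let $\theta,u,v\ge0$. If $\mathbb E|U-\theta^2|\le u\theta+v^2$, then $\mathbb E|\sqrt{U_+}-\theta|\le u+v$.*

*Proof.* If $\theta>v$, use $|\sqrt{U_+}-\theta|\le|U-\theta^2|/\theta$. If $\theta\le v$, use $|\sqrt{U_+}-\theta|\le|U-\theta^2|^{1/2}$ and Jensen's inequality to obtain the bound $\sqrt{uv+v^2}\le u+v$. ∎

## C EXTERNAL STATEMENTS

**Theorem C.1 (spectral form of $\mathcal H_k$; Steinwart and Christmann, 2008, Theorem 4.21, applied to the Fourier feature map).** *Let $k(x,y)=\int e^{i\langle\omega,x-y\rangle}\mathrm d\Lambda(\omega)$ for a symmetric probability measure $\Lambda$. The map $u\mapsto h_u=\int u(\omega)e^{i\langle\omega,\cdot\rangle}\mathrm d\Lambda(\omega)$ is a bijection from complex $L^2(\Lambda)$ onto $\mathcal H_k+i\mathcal H_k$, and $\|\operatorname{Re}h_u\|^2+\|\operatorname{Im}h_u\|^2=\|u\|_{L^2(\Lambda)}^2$.*

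**Theorem C.2 (variance of a U-statistic; Hoeffding, 1948).** *Let $H\in L^2(P^2)$ be symmetric, $H_1(x)=\mathbb E_PH(x,X)$ and $n\ge2$. Then*
$$\operatorname{Var}\Big(\frac1{n(n-1)}\sum_{i\ne j}H(X_i,X_j)\Big)\le\frac4n\,\mathbb E_PH_1^2+\frac4{n^2}\,\mathbb E_{P^2}H^2 .$$

**Theorem C.3 (symmetrization and contraction; Boucheron et al., 2013, Section 11.3).** *If $Y_1,\dots,Y_N$ are independent integrable random vectors in a separable Hilbert space $\mathcal H$, independent of the signs $\xi_j$, then*
$$\mathbb E\sup_{f\in B(\mathcal H)}\sum_j|\langle f,Y_j\rangle|\le\sup_{f\in B(\mathcal H)}\sum_j\mathbb E|\langle f,Y_j\rangle|+2\,\mathbb E\Big\|\sum_j\xi_jY_j\Big\| .$$
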